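# Limits of logarithmic synaptic scaling in strongly coupled conductance-based networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theory predicts that conductance-based neurons with $K$ inputs need synaptic efficacy of order $1/\log K$ to fire irregularly while their equilibrium potential stays well below threshold. The prediction assumes independent inputs. We determine how far it can be relaxed at large $K$, for leaky integrate-and-fire neurons with one efficacy per synapse type. Suppose that synapses are instantaneous and that any $k$ of the Poisson inputs are independent, with $2\le k\le c\log K$. We prove that a rate which neither vanishes nor saturates is possible precisely when the efficacy lies between $K^{-1/(\lfloor k/2\rfloor+1)}/k$ and $1/k$, up to constant factors. The classical $1/\sqrt K$ scaling is thus the exact limit for pairwise independent inputs. In randomly wired recurrent networks, by contrast, every stationary asynchronous state with equilibrium potential a fixed distance below threshold needs efficacy at least of order $1/\log K$. This lower bound makes no independence assumption on the activity. It fails if a vanishing fraction of the delays is tuned: with instantaneous synapses of order $1/\sqrt K$, the network can then sustain a long-lived irregular pattern. The two bounds also limit the synaptic time constant.

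## I. Introduction

Cortical neurons fire irregularly [1], and their membrane potential often stays far below threshold [2,3]. Networks with current-based synapses produce fluctuation-driven firing when each neuron has $K\gg1$ inputs of efficacy $1/\sqrt K$ [4]. Sanzeni, Histed and Brunel [5] argued that this scaling fails once synapses are modeled as conductances. In their theory, a neuron with efficacy $a\sim K^{-\alpha}$, $\alpha>0$, is silent unless its equilibrium potential approaches threshold, and a neuron with fixed $a$ saturates. Only $a\sim1/\log K$ avoids both outcomes.

That theory treats presynaptic neurons as independent Poisson sources. Input synchrony is a known alternative source of irregularity [6]. Becker et al. [7] computed the voltage moments it produces, and Zhu, Ocker and Rosenbaum [8] found in simulations that correlated external drive restores voltage fluctuations at the $1/\sqrt K$ scaling. These mechanisms rely on positive pairwise correlations. Kuhn, Aertsen and Rotter [9] showed that correlated ensembles with equal pairwise statistics can drive different output rates. None of these studies determines which scalings are possible when low-order correlations vanish. They also leave open whether a recurrent network could evade the logarithmic scaling through dependencies that it generates itself.

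Here we answer both questions, without a diffusion approximation. We first show that each output spike requires a definite surplus of input spikes. We then find the range of efficacies compatible with inputs that are independent up to order $k$. Its lower edge passes from $1/\sqrt K$ at $k=2$ to $1/\log K$ when $k$ is of order $\log K$. Finally, we show that random wiring enforces the logarithmic bound in asynchronous subthreshold states, whereas tuned delays allow $1/\sqrt K$.

## II. Models of neuron, inputs and connectivity

**Voltage dynamics.** We use the neuron of [5], written as

$$
\frac{dV}{dt}=-\frac{V-E_L}{\tau_L}-a\,G_E(t)(V-E_E)-ag\,G_I(t)(V-E_I). \tag{1}
$$

Here $G_E$ and $G_I$ are the pooled excitatory and inhibitory input trains, convolved with $h(t)=e^{-t/\tau_S}/\tau_S$, $t\ge0$. Instantaneous synapses, $\tau_S=0$, are the limit of brief pulses: an excitatory spike multiplies $V-E_E$ by $e^{-a}$. On reaching $\theta$, the neuron fires and is held at $V_r$ for a time $\tau_{rp}>0$. We assume $E_L\le E_I<V_r<\theta<E_E$, so $V$ remains in $[E_L,\theta]$. The rate $\nu$ denotes any limit point, as $T\to\infty$, of the expected spike count in $[0,T]$ divided by $T$.

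**Strong coupling.** The total input rates are $R_E=Kr_E$ and $R_I=\gamma Kr_I$, where $r_E,r_I$ are bounded and $r_E\ge\nu_X>0$. We study the subthreshold regime

$$
\mu=\frac{R_EE_E+gR_IE_I}{R_E+gR_I}\le\theta-\Delta, \tag{2}
$$

with fixed $0<\Delta\le\theta-V_r$. The quantity $\mu$ is the equilibrium potential at high conductance. Equation (2) forces $R_I$ to be of order $K$.

The efficacy $a\le1$ and the time constant $\tau_S\ge0$ may depend on $K$. They enter our results through

$$
m=\frac1a+K\nu_X\tau_S , \tag{3}
$$

which is of the order of the number of input spikes per integration time. We assume $m=O(K)$. For instantaneous synapses, the scaling of [5] is $m\sim\log K$.

All other parameters are fixed and $K$ is large. The letters $c,C$ denote positive constants that depend only on fixed parameters, and may change from line to line.

**Inputs independent to order $k$.** In the single neuron case, there are $K$ excitatory Poisson trains of rate $\nu_X$ and $\gamma K$ inhibitory Poisson trains of rate $\eta\nu_X$, jointly stationary. They are *$k$-wise independent* if any $k$ entire trains are independent. No simultaneous recording of $k$ inputs can then distinguish them from the inputs used in [5].

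**Random networks.** There are $N\ge K$ excitatory and $\gamma N$ inhibitory neurons. Each ordered pair, including self-pairs, is connected independently with probability $K/N$. Delays are independent, with a fixed law on $[0,D]$ for each presynaptic type. Every neuron also receives an external excitatory Poisson train of rate $K\nu_X$. Different neurons may share external spikes.

For a given wiring, a *stationary state* is any stationary random solution in which external spikes after a time $t$ are independent of network spikes before $t$. If its population rates are $\nu_E,\nu_I$, we define $\mu$ using $r_E=\nu_X+\nu_E$ and $r_I=\nu_I$.

## III. Input surplus required for an output spike

Divide time into bins of width $\delta=\beta m/K$, where $\beta$ is a small constant fixed in Appendix A. Set $\varepsilon=\Delta/[4(E_E-E_I)]$.

Give each input spike an integer label $b$ such that it arrives in $[b\delta,(b+2)\delta)$. The label is simply the bin of arrival, except in Appendix D. If $n_b^E,n_b^I$ count the spikes with label $b$, define

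$$
e_b=\big(n_b^E-(1+\varepsilon)R_E\delta\big)_++\big((1-\varepsilon)R_I\delta-n_b^I\big)_+ . \tag{4}
$$

This counts surplus excitatory spikes and missing inhibitory ones.

**Proposition 1.** *If Eq. (2) holds and the sequence $e_b$ is stationary, then*

$$
\nu\le\frac Cm\,\frac{\langle e_b\rangle}{\delta}. \tag{5}
$$

*The inputs may be arbitrarily dependent, and $R_E,R_I$ need not be their true rates.*

The proof is in Appendix A. As a first consequence, suppose that the pooled counts in a bin have means $R_E\delta,R_I\delta$ and Fano factors at most $F$. Using $(x-y)_+\le x^2/(4y)$ for $y>0$, we find $\langle e_b\rangle\le F/(2\varepsilon)$, so

$$
\nu\le CFK/m^2 . \tag{6}
$$

For Poisson-like trains, bounded $F$ corresponds to a mean pairwise correlation of order $1/K$ or less, as in the asynchronous state [10]. Such inputs can sustain firing only if $a$ is at least of order $1/\sqrt K$. We show below that this limit is reached.

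## IV. Scaling relations connecting $1/\sqrt K$ and $1/\log K$

Let $\ell=\lfloor k/2\rfloor$ and

$$
m_k=k\,K^{1/(\ell+1)} . \tag{7}
$$

**Theorem 1.** *Consider a single neuron satisfying Eq. (2), and let $2\le k\le\log K$. The constants below do not depend on $k$.*

*(a) For all $k$-wise independent inputs, $\nu\le(Cm_k/m)^{\ell+1}$.*

*(b) If $m\le ck$, then for all $k$-wise independent inputs, $\nu\ge1/\tau_{rp}-CK^{-1/4}$.*

*(c) Fix $\lambda>0$, and suppose $m\ge Ck$ and $\lambda\le(cm_k/m)^{\ell+1}$. There are $k$-wise independent inputs for which the output of a neuron started at $V_r$ converges in distribution, on bounded time intervals, to a Poisson process with hazard $\lambda$ and dead time $\tau_{rp}$. Moreover $\nu\to\lambda/(1+\lambda\tau_{rp})$, and the fraction of time with $V\le\theta-\Delta/4$ tends to one.*

The proof is in Appendices B and C. The range in (c) is nonempty for $k\le c\log K$. For such $k$, and up to constants, firing that neither vanishes nor saturates is therefore possible precisely when $k\lesssim m\lesssim m_k$. With instantaneous synapses this reads

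$$
\frac1k\,K^{-1/(\lfloor k/2\rfloor+1)}\ \lesssim\ a\ \lesssim\ \frac1k . \tag{8}
$$

For $k=2$ and $3$ the lower edge is $1/\sqrt K$. For $k=4$ and $5$ it is $K^{-1/3}$. For every fixed $k$, the range also contains efficacies that do not decrease with $K$. Neither the silence nor the saturation predicted in [5] can thus be deduced, for all the scalings considered there, from independence to a fixed order. Both edges become logarithmic when $k$ is of order $\log K$.

Throughout the range, the limiting output has the coefficient of variation $1-\nu\tau_{rp}$ found in [5], but it arises by a different mechanism. In our construction the pooled input count stays within a narrow band, except for rare volleys of order $m$ spikes. The distribution inside the band is adjusted to cancel the effect of the volleys on the first $k$ moments.

The tools come from the study of limited independence. Benjamini, Gurel-Gurevich and Peled [11] used polynomial duality and the moment problem for Boolean functions, and part (b) adapts their second moment argument for the "tribes" function. Distributions with prescribed moments and large tails appear in [12,13]. We additionally need every count other than a volley to lie in the band, which determines the whole output train.

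## V. Logarithmic scaling in networks with random connectivity

Theorem 1 suggests that a recurrent network might sustain firing with weak synapses through high-order dependencies. We now show that random wiring prevents this.

For $\alpha=E,I$, let $\rho_\alpha(b)$ be the binned firing rate per neuron of population $\alpha$, convolved with the law of $\lfloor\text{delay}/\delta\rfloor$. For uniform delays, this is the population rate averaged over the preceding time $D$, up to edge effects of one bin. Define

$$
v=\operatorname{Var}\rho_E+\operatorname{Var}\rho_I .
$$

We call a state *asynchronous* if $v=O(\log K/K)$. This includes the usual case $v=O(1/N)$.

**Theorem 2.** *With probability at least $1-e^{-cN}$ over the wiring, the following hold for all stationary states.*

*(a) If the state satisfies Eq. (2), then*

$$
\frac1a+K\nu_X\tau_S\le C(\log K+Kv). \tag{9}
$$

*(b) Suppose that inhibitory delays have a bounded density, and fix $\zeta>0$. If the mean rate in the network is at most $(1-\zeta)/\tau_{rp}$, then $m\ge c\log K$.*

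With instantaneous synapses and such delays, an asynchronous, subthreshold, unsaturated state can therefore exist only if $a$ is of order $1/\log K$. This establishes the necessity of the scaling of [5] without assuming sparse connectivity, Poisson firing or independence between neurons.

The proof of (a), in Appendix D, counts activity patterns. At resolution $\delta$, a short stretch of activity can take only $e^{CN\log K}$ forms. For a fixed pattern, the probability that the wiring delivers a surplus $W$ per neuron decays as $e^{-cNW}$. Hence no pattern, including those selected by the dynamics, delivers much more than $\log K$ per neuron. Proposition 1 says that a spike costs $m$.

This type of counting is standard for random samplers [14]. Song [15] used a related union bound to obtain mean field limits with fixed synaptic kernels.

## VI. Irregular activity with weak synapses and tuned delays

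The randomness of the wiring is essential in Theorem 2. To show this, we prescribe an irregular pattern and adjust a few delays so that the network generates it.

For each neuron, independently, draw a Poisson process of rate $\lambda$ on a circle of length $T$. Delete each point that has another original point within $\tau_{rp}$ before it, and repeat the result periodically. The resulting trains have rate $\nu=\lambda e^{-\lambda\tau_{rp}}$.

**Theorem 3.** *Consider a random network with $\tau_S=0$, delays uniform on $(0,D]$, $N$ at most polynomial in $K$, and $\log K\ll m\ll K$. Fix $\lambda$ such that Eq. (2) holds with $\nu_E=\nu_I=\nu$. Let $T$ be a multiple of $\tau_{rp}$ with $1\ll T\ll K/m$. One can reset a vanishing fraction of the excitatory delays, within $(0,D]$, so that:*

*(a) With probability tending to one, the network started on the pattern reproduces it exactly for a time $e^{cm}$, under external Poisson drive independent of the pattern.*

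*(b) For almost all graphs as $K\to\infty$, the excitatory and inhibitory counts that the pattern delivers to any neuron in a window of length $t_w\le\tau_{rp}$ have variance at most $C(K+m^2)t_w$. The variance is taken over the pattern and the delays.*

The proof is in Appendix E. At $a=1/\sqrt K$ the pooled inputs have bounded Fano factors, so the scaling allowed by Eq. (6) is reached by recurrently generated activity. The graph, the efficacies and the external drive are unchanged.

Chains of delay-matched inputs are known as polychronous groups [16]. Networks have been designed to generate prescribed spike times [17], including random periodic patterns [18], and synfire chains have been embedded in conductance-based networks [19]. We use this idea to show that Eq. (9) cannot be extended to arbitrary wiring.

## VII. Discussion

The weakest synapses compatible with firing far from threshold depend on what is assumed about the inputs (Table I).

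| Assumption | Necessary lower bound on $a$ | Necessary upper bound on $\tau_S$ | Attainment |
|---|---|---|---|
| Bounded Fano factor of pooled inputs | $K^{-1/2}$ | $K^{-1/2}$ | Theorem 1(c); Theorem 3 for $a$ |
| $k$-wise independence, $k\le c\log K$ | $1/m_k$ | $m_k/K$ | Theorem 1(c) |
| Random wiring, asynchronous state | $1/\log K$ | $\log K/K$ | Mean field theory and simulations of [5] |

*Table I. Orders of magnitude required for a nonvanishing rate under Eq. (2).*

The bounds strengthen the conclusions of [5] on synaptic filtering. If $\tau_S>0$ is fixed, pairwise independence already gives $\nu=O(1/K)$, so higher-order correlations cannot restore firing. In a random network with fixed $\tau_S$, Eq. (9) shows that every stationary state satisfying Eq. (2) has $v\ge c$. Population rate fluctuations of order one are then necessary, consistent with the role of correlated drive in [8].

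Our results are asymptotic, with unoptimized constants, and concern point neurons with one efficacy per synapse type. Theorem 2 gives necessary conditions; we do not prove that asynchronous states exist when they are met. The examples are designed to establish limits. In particular, the pattern of Theorem 3 is periodic, its rate is prescribed, and we do not study its stability to timing errors.

## Appendix A: Conditions that prevent or force a spike

### 1. Quiet bins

Let $V_*=\theta-\Delta/2$, $u=E_E-V_*$ and $w=g(V_*-E_I)$. By Eq. (2),

$$
wR_I-uR_E=(V_*-\mu)(R_E+gR_I)\ge\tfrac{\Delta}{2}(R_E+gR_I).
$$

Our choice of $\varepsilon$, which is less than $1/4$, gives

$$
B:=w(1-\varepsilon)R_I-u(1+\varepsilon)R_E\ge\Delta K\nu_X/4 .
$$

Put $\tau_*=m/(K\nu_X)\ge\tau_S$. Fix $\beta$ so small that, for all admissible rates,

$$
32wR_I\delta<\Delta m,\qquad\delta\le\tau_{rp}/2,\qquad\delta\le\tau_*/4. \tag{A1}
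$$

Call bin $b$ *quiet* if

$$
\sum_{i=b-J+1}^{b}e_i\le\frac{JB\delta}{2(u+w)}\qquad\text{for all }J\ge1. \tag{A2}
$$

**Lemma 1.** *Once $V$ has been at or below $V_*$, it cannot reach a level in $[\theta-\Delta/4,\theta]$ from below during a quiet bin.*

*Proof.* Let $X$ increase by $u$ at each excitatory arrival and decrease by $w$ at each inhibitory arrival. Take $t$ in a quiet bin $b$, and $s'\le t$ in bin $b-j$.

Excitatory arrivals in $[s',t]$ have labels between $b-j-1$ and $b$. All inhibitory spikes with labels between $b-j+1$ and $b-2$ arrive in $(s',t)$. Whether or not endpoints are included,

$$
\begin{aligned}
X(t)-X(s')&\le-B\delta(j+2)+4wR_I\delta+(u+w)\sum_{i=b-j-1}^be_i\\
&\le4wR_I\delta-\tfrac B2(t-s').
\end{aligned}\tag{A3}
$$

Suppose $V$ reaches such a level at time $t$, and let $s$ be its last passage through $V_*$. Put $Y=h*X$. While $V\ge V_*$, Eq. (1) gives $dV\le a\,dY$. Hence $Y(t)-Y(s)\ge\Delta/(4a)$.

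If $\tau_S>0$, then $V'(t^-)\ge0$, so $Y'(t^-)\ge0$. Since $\tau_SY'=X-Y$, we have $Y(t)\le X(t^-)$. Therefore

$$
\frac{\Delta}{4a}\le\int_0^\infty h(x)\,[X(t^-)-X(s-x)]\,dx\le4wR_I\delta-\frac{B\tau_S}{2}.
$$

If $\tau_S=0$, the same bound follows from (A3) with $s'=s$, counting excitatory pulses at the endpoints and omitting inhibitory ones. In both cases $\Delta m/8\le4wR_I\delta$, contradicting (A1). ∎

For $\tau_S=0$, the proof uses only labels from one bin before $s$ onward.

*Proof of Proposition 1.* The maximal ergodic inequality [20] states that, for a stationary nonnegative sequence and $x>0$,

$$
P\Big(\sup_{J\ge1}\frac1J\sum_{i=b-J+1}^be_i>x\Big)\le\frac{\langle e_b\rangle}{x}.
$$

Since $B\delta\ge cm$,

$$
P(\text{bin }b\text{ is not quiet})\le C\langle e_b\rangle/m. \tag{A4}
$$

Each bin contains at most one output spike. By Lemma 1, no spike after the first lies in a quiet bin. Dividing (A4) by $\delta$ gives Eq. (5). ∎

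### 2. Intervals that force a spike

A *trial* is an interval of length $2\tau_*$. Let $U$ be the number of excitatory arrivals in its first half, and let $Z$ be the integral of $G_I$ over the trial.

**Lemma 2.** *There is a constant $A\ge1$ such that, if $U\ge A(m+Z)$, a neuron that is not refractory at the start of the trial fires during it.*

*Proof.* Since $\tau_S\le\tau_*$, each of the $U$ spikes contributes at least $1-e^{-1}>1/2$ to the integral of $G_E$. Without an output spike, $V$ would increase by at least

$$
a\big[(E_E-\theta)U/2-g(\theta-E_I)Z\big]-2\tau_*(\theta-E_L)/\tau_L .
$$

Because $am\ge1$ and $\tau_*$ is bounded, this exceeds $\theta-E_L$ for large $A$, which is impossible. ∎

## Appendix B: Silence and saturation with $k$-wise independent inputs

Let $S$ be a Poisson variable, or a sum of independent Bernoulli variables, with mean $M$. Then $\langle e^{s(S-M)}\rangle\le e^{Ms^2}$ for $|s|\le1$. It follows that

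$$
P(|S-M|>xM)\le2e^{-x^2M/4},\qquad\langle|S-M|^p\rangle\le2(pM)^{p/2}, \tag{B1}
$$

for $0<x\le1$ and $1\le p\le M$. For the second bound, use $|y|^p\le(p/es)^p(e^{sy}+e^{-sy})$ with $s=\sqrt{p/M}$.

### 1. Proof of Theorem 1(a)

If $m\le Ck$, the claim follows from $\nu\le1/\tau_{rp}$ after enlarging its constant. Otherwise, consider either pooled bin count $S$. Its mean $M$ is of order $m$, and its moments up to order $2\ell\le k$ are those of a Poisson variable. By (B1), its contribution to $\langle e_b\rangle$ is at most

$$
\frac{\langle|S-M|^{2\ell}\rangle}{(\varepsilon M)^{2\ell-1}}\le Cm\,(C\ell/m)^\ell .
$$

Equation (5) now gives $\nu\le K(Ck/m)^{\ell+1}=(Cm_k/m)^{\ell+1}$. ∎

### 2. Proof of Theorem 1(b)

Fill a window of length $K^{-1/4}$ with $J\ge cK^{3/4}/m$ consecutive trials. Set

$$
z=\langle Z\rangle=2R_I\tau_*,\qquad n=\lceil A(m+2z)\rceil . \tag{B2}
$$

Both are of order $m$. For trial $j$, define

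$$
P_j=\binom{U_j}{n},\qquad f_j=P_j\,(2z-Z_j).
$$

If $f_j>0$, then $U_j\ge n$ and $Z_j<2z$, so Lemma 2 applies.

Each $U_j$ and $Z_j$ is a sum of contributions from single trains. A product $f_if_j$ therefore expands into terms involving at most $2n+2$ trains. For $m\le ck$ we have $2n+2\le k$. We may thus compute the mean and variance of $\sum_jf_j$ as if all trains were independent.

In that case the $P_j$ are independent of each other and of the $Z_j$. The variable $U_j$ is Poisson with mean $m$, so

$$
\langle P_j\rangle=m^n/n!\ge(m/n)^n\ge e^{-Cm},\qquad\langle P_j^2\rangle\le\langle4^{U_j}\rangle=e^{3m}.
$$

An inhibitory spike contributes at most one to $\sum_jZ_j$. Campbell's formula then gives $\operatorname{Var}Z_j\le z$ and $\operatorname{Var}\sum_jZ_j\le Jz$. Consequently $\sum_jf_j$ has mean $Jz\langle P_1\rangle$ and variance at most

$$
J\langle P_1^2\rangle(z^2+z)+\langle P_1\rangle^2Jz .
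$$

By Chebyshev's inequality, the probability that no $f_j$ is positive is at most $e^{Cm}/J$. Since $m\le c\log K$, this is at most $CK^{-1/4}$ for small $c$.

If the neuron is not refractory at the end of the window, then either no $f_j$ is positive or a refractory period ended inside the window. Averaging over the position of the window gives $1-\nu\tau_{rp}\le CK^{-1/4}+K^{-1/4}/\tau_{rp}$. ∎

## Appendix C: Construction of $k$-wise independent inputs

### 1. Hiding a volley from the first $2\ell+1$ moments

**Lemma 3.** *Fix $0<\epsilon<1$ and $L>1$. Let $S$ be binomial with parameters $K$ and $p\le1/4$, and mean $M\ge C\ell$, where $\ell\ge1$. Let $x\le K$ be an integer in $[M,LM]$, and let $0\le q\le(c\ell/M)^\ell$. There is a probability distribution with the same first $2\ell+1$ moments as $S$, consisting of a mass $q$ at $x$ and a mass $1-q$ on*

$$
\mathcal B=\mathbb Z\cap[(1-\epsilon)M,(1+\epsilon)M].
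$$

*Proof.* Let $d=2\ell+1$. By Farkas' lemma, it suffices to prove

$$
\langle P(S)\rangle\ge qP(x) \tag{C1}
$$

for every polynomial $P$ of degree at most $d$ that is nonnegative on $\mathcal B$.

Put $\sigma=\sqrt{dM}$. The hypothesis $M\ge C\ell$ ensures $2(d+1)\le\sigma\le\epsilon M/2$. Write

$$
P(y)=\sum_{j=0}^dp_j\Big(\frac{y-M}{\sigma}\Big)^j,\qquad\|P\|=\langle|P(S)|\rangle .
$$

*Coefficients.* For integers $y$ with $|y-M|\le\sigma$, Stirling's bounds and the bound of relative entropy by $\chi^2$ give

$$
\Pr(S=y)\ge\frac1{\sqrt{8y}}\exp\Big[-\frac{(y-M)^2}{M(1-p)}\Big]\ge\frac{e^{-2d}}{4\sqrt M}.
$$

Let $s=\lfloor\sigma/(d+1)\rfloor$. For $0\le i<s$, the progressions $\{\lfloor M\rfloor+i+js:0\le j\le d\}$ are disjoint and lie within $\sigma$ of $M$. On one of them,

$$
\sum_y|P(y)|\le4\sqrt M e^{2d}\|P\|/s\le C^d\|P\| .
$$

In the variable $(y-M)/\sigma$, its nodes lie in $[-1,1]$ with spacing at least $1/[2(d+1)]$. The absolute coefficients of the $j$th Lagrange polynomial therefore sum to at most

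$$
\frac{[4(d+1)]^d}{j!\,(d-j)!}\le C^d .
$$

Interpolation gives

$$
\sum_j|p_j|\le C^d\|P\|. \tag{C2}
$$

*Left side of (C1).* Outside $\mathcal B$ we have $|y-M|\ge\sigma$, so $|P(y)|\le C^d\|P\|(|y-M|/\sigma)^d$. By Cauchy–Schwarz and (B1),

$$
\langle|P(S)|\mathbf 1_{S\notin\mathcal B}\rangle\le C^de^{-\epsilon^2M/8}\|P\|\le\|P\|/4,
$$

once $M/\ell$ exceeds a large constant. As $P\ge0$ on $\mathcal B$, we obtain $\langle P(S)\rangle\ge\|P\|/2$.

*Right side of (C1).* For $|y-M|\le LM$, Eq. (C2) bounds the terms of degree at most $2\ell$, in total absolute value, by

$$
H=(CM/\ell)^\ell\|P\| .
$$

Choose $y\in\mathcal B$ with $M-y\ge\epsilon M/2$. Since $d$ is odd and $P(y)\ge0$, we have $p_d[(M-y)/\sigma]^d\le H$. Hence

$$
P(x)\le\big[1+(2L/\epsilon)^d\big]H\le(CM/\ell)^\ell\|P\| .
$$

This proves (C1) when the constant in the bound on $q$ is small enough. ∎

### 2. Proof of Theorem 1(c)

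The hypotheses imply $m=O(\sqrt K)$. Thus $\delta$, $\tau_*$ and $\tau_S$ are $O(K^{-1/2})$. After the input has been constructed, constants in error estimates may also depend on $\lambda$.

*The input.* An excitatory Poisson train is active in a bin, meaning that it has a spike there, with probability $p=1-e^{-\nu_X\delta}$. Apply Lemma 3 with $\epsilon=\varepsilon/2$, $q=\lambda\delta$ and $x=n$ from (B2). Here $M=Kp$ is of order $m$, and $M\le n\le LM$ for a constant $L$. The condition on $q$ holds because

$$
\lambda\delta\le\beta ck\,(ck/m)^\ell\quad\text{and}\quad k\le3\ell\le3^\ell .
$$

Independently in each bin, draw the number of active trains from the resulting distribution, and choose their identities uniformly. We call a draw from the mass $q$ a *volley*. Give each active train an independent Poisson process in the bin, conditioned to be nonempty. Construct the inhibitory trains independently in the same way, with $q=0$.

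For $j\le k$, the probability that $j$ specified trains are all active equals the $j$th factorial moment of the number of active trains divided by $K(K-1)\cdots(K-j+1)$. By moment matching, this is $p^j$. Inclusion–exclusion shows that any $k$ activity indicators are independent. Hence any $k$ entire trains are independent Poisson processes. A uniform random shift of the bins makes the ensemble stationary and preserves this property.

*Bin counts.* Given the active trains, the number of spikes beyond the first of each train is stochastically dominated by a Poisson variable of mean $Cm\delta$. We use the Poisson tail bound $P(S\ge x)\le(e\langle S\rangle/x)^x$, for $x\ge\langle S\rangle$, at $x=\varepsilon R_\alpha\delta/2\ge2$. It shows that these additional spikes exceed $x$ with probability at most $C\delta^2$.

On any fixed time interval, the following therefore hold with probability tending to one:

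- $e_b=0$ outside volleys;
- $e_b\le Cm$ in volleys;
- $n_b^I\le(1+\varepsilon)R_I\delta$ in all bins.

Also $\langle e_b\rangle\le qn+Cm\delta\le Cm\delta$.

*The output.* Volley times converge to a Poisson process of rate $\lambda$. With probability tending to one, no two volleys in a fixed interval have a lag within $C\delta$ of $0$ or of $\tau_{rp}$.

By (A4), the bin preceding the interval is quiet with probability $1-O(\delta)$. Splitting the sums in (A2) at that bin shows that every non-quiet bin in the interval lies within $C$ bins after a volley. By Lemma 1, the neuron can fire, or rise through $\theta-\Delta/4$, only at those times.

Now start a trial at a volley. It has $U\ge n$. Any interval of length $2\tau_*$ meets at most $2\tau_*/\delta+2$ bins, so

$$
Z\le(1+\varepsilon)R_I(2\tau_*+2\delta)+o(1)\le\tfrac{25}{16}z+o(1)<2z .
$$

Here we apply the bound on $n_b^I$ from one time unit before the interval. Earlier spikes contribute at most $R_I\tau_Se^{-1/\tau_S}\to0$ in expectation, which accounts for the term $o(1)$.

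By Lemma 2, a volley that finds the neuron nonrefractory evokes a spike within $2\tau_*$. Otherwise the neuron remains refractory throughout the non-quiet bins that follow, by the condition on lags. The output therefore converges to the volley process thinned by the dead time. Moreover, $V$ exceeds $\theta-\Delta/4$ only for a time $O(\delta)$ before each spike.

These estimates hold uniformly in the position of the interval. The state at its start ceases to affect the output after the first volley-free gap longer than $2\tau_{rp}$. Taking long intervals gives $\nu\to\lambda/(1+\lambda\tau_{rp})$. ∎

## Appendix D: Calculations for random networks

### 1. Proof of Theorem 2(a)

We may assume $m\ge C\log K$ with $C$ large, since otherwise there is nothing to prove. A recurrent spike emitted at time $t$ and transmitted with delay $d$ receives the label $\lfloor t/\delta\rfloor+\lfloor d/\delta\rfloor$. Put $\kappa=\varepsilon/2$ and $\Lambda=\kappa^{-1}\log K$.

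*A fixed pattern.* Consider a block of $J=\lfloor\tau_{rp}/\delta\rfloor\le CK$ consecutive labels. Fix a binned pattern of network spikes that is compatible with the refractory period.

Let $x_{ib}^\alpha$ be the number of recurrent spikes of type $\alpha$ and label $b$ received by neuron $i$. Its mean over the wiring is

$$
\bar x_b^E=K\delta\rho_E(b),\qquad\bar x_b^I=\gamma K\delta\rho_I(b).
$$

Define

$$
W_i=\sum_{b\in\text{block}}\Big[\big(x_{ib}^E-(1+\kappa)\bar x_b^E-\Lambda\big)_++\big((1-\kappa)\bar x_b^I-\Lambda-x_{ib}^I\big)_+\Big].
$$

Whatever its delay, a presynaptic neuron contributes at most one spike to the block. For any subset $Q$ of the block, $\sum_{b\in Q}x_{ib}^E$ is therefore a sum of independent Bernoulli variables. Since $e^\kappa-1\le\kappa(1+\kappa)$,

$$
\Big\langle\exp\Big[\kappa\sum_{b\in Q}\big(x_{ib}^E-(1+\kappa)\bar x_b^E-\Lambda\big)\Big]\Big\rangle\le K^{-|Q|}.
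$$

The inhibitory terms obey the same bound, because $1-e^{-\kappa}\ge\kappa(1-\kappa)$, and they are independent of the excitatory terms. Using $e^{\kappa y_+}\le1+e^{\kappa y}$ and expanding the product over labels gives

$$
\langle e^{\kappa W_i}\rangle\le(1+1/K)^{2J}\le C .
$$

For the fixed pattern, the $W_i$ are independent. Hence

$$
P\Big(\sum_iW_i>C_1N\log K\Big)\le e^{CN-\kappa C_1N\log K}.
$$

*All patterns.* The block depends on at most $CK$ emission bins, in which each neuron fires at most $C$ times. There are thus at most $e^{CN\log K}$ patterns. For large $C_1$, with probability at least $1-K^{-N}$,

$$
\sum_iW_i\le C_1N\log K\qquad\text{for every pattern}. \tag{D1}
$$

Fix a wiring with this property. Then (D1) holds in every block of every trajectory.

*A stationary state.* Use the state's population rates to define $R_E,R_I$ in Eq. (4). Let $x_{ib}^X$ be the external count. By subadditivity of the positive part, the surplus $e_{ib}$ of neuron $i$ is at most the $b$th summand of $W_i$ plus

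$$
\begin{aligned}
&\big(x_{ib}^X-(1+\kappa)K\nu_X\delta-\Lambda\big)_+\\
&+\big((1+\kappa)K\delta(\rho_E-\nu_E)+2\Lambda-\kappa R_E\delta\big)_+\\
&+\big((1-\kappa)\gamma K\delta(\nu_I-\rho_I)+\Lambda-\kappa R_I\delta\big)_+ .
\end{aligned}
$$

The first term has expectation at most $1/(\kappa K)$, by $y_+\le e^{\kappa y}/\kappa$ and the Poisson generating function.

Because $m\ge C\log K$, we have $2\Lambda\le\kappa R_\alpha\delta/2$ for both populations. The inequality $(x-y)_+\le x^2/(4y)$ then bounds the expectation of the other two terms by $CK\delta v$.

Since $J\delta\ge\tau_{rp}/2$, Eq. (D1) shows that the average of $\langle e_{ib}\rangle/\delta$ over neurons is at most $C(\log K+Kv)$. By Proposition 1, the mean rate is at most $C(\log K+Kv)/m$. Equation (2) implies $\nu_I\ge c$, and Eq. (9) follows. ∎

### 2. Proof of Theorem 2(b)

We may assume $m\le\log K$, so that $2\tau_*<\tau_{rp}$. Let $s_i$ be the number of inhibitory synapses onto neuron $i$ with delay below $2\tau_*$. The bounded density gives $\langle s_i\rangle\le Cm$. By Chernoff's bound, with probability at least $1-e^{-cN}$, the average of $s_i$ over neurons is at most $Cm$ and the average inhibitory in-degree is at most $CK$. Fix such a wiring.

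Consider the trial $[0,2\tau_*)$. Let $Z_i'$ be the part of $Z_i$ due to spikes emitted before time zero. Then $Z_i\le Z_i'+s_i$. Since rates are at most $1/\tau_{rp}$, the average of $\langle Z_i'\rangle$ over neurons is at most $Cm$.

Let $H_i$ be the event that neuron $i$ is not refractory at time zero and $Z_i'+s_i\le Lm$. For a large constant $L$, Markov's inequality shows that the average of $P(H_i)$ is at least $\zeta/2$.

The event $H_i$ depends only on past network spikes. Independently of it, the external count in $[0,\tau_*)$ is Poisson with mean $m$, and is at least $A(1+L)m$ with probability at least $e^{-Cm}$. When both events occur, the neuron fires in the trial, by Lemma 2. Hence

$$
\frac\zeta2\,e^{-Cm}\le\frac{2\tau_*}{\tau_{rp}}\le\frac{Cm}{K},
$$

which gives $m\ge c\log K$. ∎

## Appendix E: Construction of the network with tuned delays

By (B1), with probability tending to one all excitatory in-degrees are $(1+o(1))K$ and all inhibitory in-degrees are $(1+o(1))\gamma K$. Fix such a graph.

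Let $\Pi_i$ be the prescribed train of neuron $i$. Its gaps exceed $\tau_{rp}$ and its pair density on the circle is at most $\lambda^2$. Its restrictions to sets farther apart than $\tau_{rp}$ on the circle are independent.

*Tuning.* Divide the circle into slots of length $\tau_{rp}$. For each neuron, reserve one group of $\lceil C_2m\rceil$ incoming excitatory synapses per slot. The groups are disjoint and exclude self-connections. They contain a fraction $O(mT/K)=o(1)$ of the synapses.

Suppose $\Pi_i$ has a spike at time $t$ in a slot. For each presynaptic neuron $j$ in that slot's group, find the last spike of $\Pi_j$ in $[t-D,t)$. If there is one, reset the delay so that it arrives at $t$. Call these arrivals the volley at $t$.

Given $\Pi_i$, the members of the group succeed independently, each with probability at least $\nu\min(D,\tau_{rp})$. For large $C_2$, the volley has at least $Am$ spikes except with probability $2e^{-cm}$.

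*Other arrivals.* Condition on $\Pi_i$, and take a window $I$ of length $t_w\le\tau_{rp}$. The contributions of different synapses to the non-volley count in $I$ are independent Bernoulli variables.

A synapse from $j\ne i$ contributes with mean exactly $\nu t_w$ whenever its delay is independent of $\Pi_j$ on $I-[0,D]$. This can fail only for groups whose volley lies within $2D+2\tau_{rp}$ of $I$ on the circle. These groups contain $O(m)$ synapses.

For each such synapse, an arrival with the original delay has probability at most $\nu t_w$. A non-volley arrival with a reset delay requires distinct points $s,s'$ of $\Pi_j$ with

$$
s\in[t-D,t),\qquad t+s'-s\in I .
$$

This has probability at most $\lambda^2Dt_w$. A self-connection contributes at most $Ct_w$ in expectation, because its delay is uniform.

If $K_i$ is the relevant in-degree, the non-volley count therefore has conditional mean and variance

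$$
K_i\nu t_w+O(mt_w)\qquad\text{and}\qquad O(Kt_w). \tag{E1}
$$

*Proof of (b).* A volley falls in $I$ with probability $\nu t_w$ and has size $O(m)$. Together with (E1), this bounds the mean square deviation of the full count from $K_i\nu t_w$ by $C(K+m^2)t_w$.

*Proof of (a).* Apply (E1) and (B1) to single bins, including the external input. With volleys omitted, $e_{ib}=0$ except with probability $Ce^{-cm}$. Since $m\gg\log K$ and $N$ is polynomial in $K$, a union bound shows that, with probability tending to one, this holds for all neurons and bins up to time $e^{c'm}$. The same union bound shows that all volleys have at least $Am$ spikes.

Start the network with the spikes in transit and the refractory periods prescribed by the pattern, and with all voltages at $V_r$. As long as the network has followed the pattern, every neuron receives the inputs just described.

Between consecutive prescribed spikes, a neuron receives no volley. By Lemma 1 and the remark after it, the neuron does not fire. At its next prescribed spike it is not refractory, and almost surely no inhibitory spike arrives at the same instant. The volley makes it fire, because the choice of $A$ in Lemma 2 ensures $A(E_E-\theta)>\theta-E_L$.

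There are finitely many delays and all are positive. Induction over time steps shorter than the smallest delay completes the proof. ∎
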